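\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sV}{\mathsf{V}}

\title{One random eigenvalue is enough: a short proof of the learning curves
of kernel ridge regression under power-law anisotropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

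\begin{document}
\maketitle

\begin{abstract}
Rizzi, Wortsman Zurich and Loureiro computed the deterministic equivalents of the bias
and variance of kernel ridge regression for polynomial inner-product kernels, with
$n=\Theta(d^\kappa)$ Gaussian samples whose covariance decays with exponent $\alpha$.
We give a short, self-contained proof of their theorems. Each spectral sum is an average
over a random eigenvalue of fixed degree $m$. This eigenvalue is of the order of the
largest one of its degree when the weights are summable. Otherwise it is of the order of
the smallest one, and its logarithm has a Gamma limit law. For $\alpha<1$, this gives the
state equation, the variance peaks and both bias regimes, by three choices of weights.
A one-variable summation gives the decay rates, including those for $\alpha>1$. We also
determine the logarithmic factors in these rates, which corrects two of the original
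statements, and show that the ridgeless variance for $\alpha>1$ tends to exactly
$\sigma_\varepsilon^2(\alpha-1)$.
\end{abstract}

\section{Introduction \& motivation}

On isotropic high-dimensional data, kernel ridge regression (KRR) learns the degree-$m$
part of a target at $n\asymp d^m$ samples, and its variance peaks at the same scale
\citep{M22}. \citet*{RWL}, abbreviated RWL below, showed that a power-law covariance
separates these two events. For $0<\alpha<1$ the peaks stay at $n\asymp d^m$, whereas
the degree-$m$ part of a well-aligned target is learned at $n\asymp d^{m(1-\alpha)}$.
This is their main result (Theorems 1 and 2 of RWL). Their Proposition 4 and Theorem 3
complete the phase diagram for $\alpha>1$.

Their derivation starts from an ansatz for the effective regularization. It replaces the
spectral sums by $m$-dimensional integrals, reduces these with the Irwin--Hall density,
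and follows the moving limits of integration through up to four ranges of $m$. This is
done separately for the state equation, the variance and the bias. None of these steps
is needed if one draws a random term from each sum. Our \textbf{main contributions} are:
\begin{itemize}
\item \textbf{Spectrum.} We factor the kernel operator as
$T=A^{1/2}e^{N}e^{N^*}A^{1/2}$, with $A$ diagonal in the Hermite basis. One application
of Cauchy--Schwarz bounds $N$ and gives the eigenvalue estimates in both regimes.
\item \textbf{Weak anisotropy.} All limit formulas follow from one fact: if
$\PP(I=j)\propto j^{-s}$ on $\{1,\dots,d\}$, then $I$ is tight for $s>1$, and
$\log(d/I)$ is asymptotically exponential for $s<1$. We use $s=0$ to count eigenvalues,
$s=\alpha$ to add them, and $s=2\omega$ to weight them by the target.
\item \textbf{Strong anisotropy.} The same fact gives the plateaus of the bias. The decay
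rates follow by summing over one index with the others held fixed.
\end{itemize}
No result of RWL or of the kernel literature is used in the proofs. As in RWL, the
theorems are about the deterministic equivalents \eqref{eq:BV}. Their comparison with the
random risk is a separate statement (Proposition 3 of RWL), which we neither use nor
reprove.

\subsection*{Further related work}
\textbf{High-dimensional asymptotics.} Non-asymptotic guarantees for \eqref{eq:BV} are due
to \citet{CM24} and \citet{MS24}. The threshold degree $\kappa/(1-\alpha)$ appears in
\citet{WL25}, for kernels that are diagonal in the Hermite basis. The limit formulas below
are those of RWL. We keep their splitting of the spectrum by degree and their passage from
multi-indices to tuples. Our tightness argument for aligned targets is a rewording of
their dominated convergence argument.

\noindent\textbf{Data geometry and the kernel spectrum.} A triangular change of basis
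between monomials and orthogonal polynomials was used by \citet{LRZ20}, \citet{WL25} and
RWL. Our $e^N$ is this change of basis, written with the classical heat-operator formula
for Hermite polynomials. Lemma~\ref{lem:count} is a weighted form of the elementary bound
in the divisor problem \citep{T15}. Such counts were applied to power-law data by
\citet{WL25} and by \citet{PXZ26}, who found the logarithmic correction to the spectrum
of polynomial random features. The Hermite ansatz is due to \citet{KTLS25}, who proved it
in two limiting cases of the kernel.

\noindent\textbf{Source and capacity conditions.} For $\alpha>1$, the powers of $n$ agree
with those of \citet{CLKZ21}. The ridgeless variance $\sigma_\varepsilon^2(\alpha-1)$ is
known when the kernel spectrum is assumed to be a power law \citep{MSAPBN22} or regularly
varying \citep{CM24}. Here no such assumption is made on the kernel spectrum.

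\subsection*{Notation}
Limits are taken as $d\to\infty$, and implicit constants do not depend on $d$ or on the
multi-index. We write $[d]=\{1,\dots,d\}$, $L=\log d$ and
$r_s=r_s(d)=\sum_{j\le d}j^{-s}$. Thus $r_s\sim d^{1-s}/(1-s)$ for $s<1$, $r_1\sim L$, and
$r_s\to\zeta(s)$ for $s>1$. The \emph{shell} of degree $m$ consists of the
$\beta\in\mathbb{Z}_{\ge0}^d$ with $|\beta|=m$. Such a $\beta$ is a multiset of indices
$i_1,\dots,i_m\in[d]$, and we put $\pi_\beta=i_1\cdots i_m=\prod_j j^{\beta_j}$. We call
$\beta$ \emph{squarefree} if its indices are distinct. Convergence in law is denoted by
$\Rightarrow$, and $Y=\Theta_{\PP}(y)$ means that $\log(Y/y)$ is tight. Finally, $G_m$ is a
sum of $m$ independent standard exponential variables. It has density
$t^{m-1}e^{-t}/(m-1)!$ for $m\ge1$, and $G_0=0$.

\section{Setting \& Background}

The inputs have law $p_X=\mathcal N(0,\Sigma)$, where
$\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$, $\sigma_j=j^{-\alpha}/r_\alpha$ and
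$\alpha\ge0$. The sample size satisfies $n/d^\kappa\to\psi$ with $\kappa,\psi>0$. The ridge
$\lambda\ge0$ and the noise variance $\sigma_\varepsilon^2>0$ are fixed.

\begin{assumption}[Kernel]\label{ass:kernel}
$k(x,x')=\sum_{m=0}^D h_m\langle x,x'\rangle^m$, with all $h_m>0$ and $D>\max(\kappa,1)$.
\end{assumption}

\begin{remark}
RWL take $D$ large enough (their Remark 1). They write $h_m\ge0$ in the main text, but
their Appendix A assumes positivity and divides by the $h_m$. Positivity cannot simply be
dropped: if the odd coefficients vanish, no odd function is ever learned.
\end{remark}

The integral operator $T$ of $k$ on $L^2(p_X)$ vanishes on the orthogonal complement of
the space $\mathcal P$ of polynomials of degree at most $D$, so we restrict it to
$\mathcal P$. Its orthonormal eigenpairs $(\lambda_\beta,e_\beta)_{|\beta|\le D}$ are
labelled in Proposition~\ref{prop:spec}.

\begin{assumption}[Target]\label{ass:target}
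$f_\star=\sum_{|\beta|\le D}\theta_\beta e_\beta$ has unit norm, and
$\theta_\beta=\theta_{|\beta|}\,\pi_\beta^{-\omega}$ for a fixed $\omega\ge0$. The shell
energies $E(m)=\sum_{|\beta|=m}\theta_\beta^2$ may depend on $d$.
\end{assumption}

For $\nu>0$ let $q_\beta=\lambda_\beta/(\lambda_\beta+\nu)$. The effective regularization
$\nu_\star$ solves
\begin{equation}\label{eq:fixed}
n=\frac{\lambda}{\nu}+\sum_\beta q_\beta .
\end{equation}
The right side decreases strictly to $0$ as $\nu$ grows. For large $d$ it exceeds $n$ near
$\nu=0$, because $\dim\mathcal P>n$. So the root exists and is unique, and the cases
$\lambda=0$ and $\lambda\to0^+$ agree. The deterministic equivalents are
\begin{equation}\label{eq:BV}
\sV_n=\sigma_\varepsilon^2\frac{\tau_n}{1-\tau_n},\qquad
\sB_n=\frac{\sum_\beta\theta_\beta^2(1-q_\beta)^2}{1-\tau_n},\qquad
\tau_n=\frac1n\sum_\beta q_\beta^2,\qquad\text{at }\nu=\nu_\star .
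\end{equation}

\section{High-dimensional limit of the kernel spectrum}

Let $z=\Sigma^{-1/2}x$. The Hermite polynomials
$H_\beta=\prod_j\He_{\beta_j}(z_j)/\sqrt{\beta_j!}$ with $|\beta|\le D$ form an orthonormal
basis of $\mathcal P$. Put $c_m=h_m m!$ and define $AH_\beta=a_\beta H_\beta$, where, for
$|\beta|=m$,
\begin{equation}\label{eq:a}
a_\beta=c_m\sigma^\beta=c_m\sigma_1^m\,\pi_\beta^{-\alpha}
=c_m\sigma_d^m\,(d^m/\pi_\beta)^{\alpha}.
\end{equation}

\begin{proposition}[Kernel spectrum]\label{prop:spec}
We have $e^{-\delta}A\preceq T\preceq e^{\delta}A$ with $\delta=C_h\sqrt{\Tr\Sigma^2}$,
where $C_h$ depends only on $h_0,\dots,h_D$. The eigenvalues can be labelled so that
\begin{equation}\label{eq:label}
e^{-\delta}a_\beta\le\lambda_\beta\le e^{\delta}a_\beta ,
\end{equation}
and so that $\lambda_\beta=a_\beta$ for every squarefree $\beta$ of degree $D$.
\end{proposition}

The proof is in Appendix~\ref{app:op}. Since $\Tr\Sigma^2\le\sigma_1=1/r_\alpha$, we always
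have $\lambda_\beta\asymp a_\beta$, and $\lambda_\beta\sim a_\beta$ uniformly when
$\alpha<1$. Any labelling with these two properties gives the same theorems, except that
the constant $C_1$ in Theorem~\ref{thm:strong} becomes a factor of order one.

For $s\ge0$, give the shell of degree $m$ the probability law
\[
\PP_{m,s}(\beta)=\pi_\beta^{-s}/Z_m(s),\qquad Z_m(s)=\sum_{|\beta|=m}\pi_\beta^{-s}.
\]

\begin{lemma}[A random multi-index]\label{lem:random}
Let $\beta$ have law $\PP_{m,s}$.
\begin{itemize}
\item[(a)] If $s>1$, then $Z_m(s)\asymp1$ and $\pi_\beta$ is tight.
\item[(b)] If $s<1$, then $Z_m(s)\sim r_s^m/m!$, $\beta$ is squarefree with probability
tending to one, and $\log(d^m/\pi_\beta)\Rightarrow G_m/(1-s)$.
\end{itemize}
\end{lemma}

By \eqref{eq:a} and \eqref{eq:label}, a random eigenvalue thus lies at the top or at the
bottom of its shell:
\begin{equation}\label{eq:ends}
\lambda_\beta=\Theta_{\PP}(\sigma_1^m)\quad\text{if }s>1,\qquad\qquad
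\lambda_\beta=\Theta_{\PP}(\sigma_d^m)\quad\text{if }s<1.
\end{equation}
If $\alpha<1$, then $\sigma_d\sim(1-\alpha)/d$, and for $s<1$ we get the limit law
\begin{equation}\label{eq:law}
d^m\lambda_\beta\Rightarrow b_m\,e^{\alpha G_m/(1-s)},\qquad b_m=h_m m!\,(1-\alpha)^m .
\end{equation}
For the decay rates and for $\alpha>1$ we need one more estimate.

\begin{lemma}[Summing over one index]\label{lem:count}
Fix $m\ge1$ and real numbers $s<1<t$, and let $w_{s,t}(u)=\min(u^s,u^t)$. Uniformly in
$X>0$,
\[
\sum_{|\beta|=m}w_{s,t}(X/\pi_\beta)\asymp
\sum_{i\in[d]^m}w_{s,t}\Big(\frac{X}{i_1\cdots i_m}\Big)\lesssim XL^{m-1}.
\]
If $X=d^{x+o(1)}$ with $0<x<m$, the reverse bound holds for large $d$, with a constant
depending only on $m,s,t,x$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:sums}.

\section{Generalization properties}

Under Assumption~\ref{ass:target}, $\theta_\beta^2=E(m)\,\PP_{m,2\omega}(\beta)$ on the
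shell of degree $m$. So the bias is exactly
\begin{equation}\label{eq:bias}
\sB_n=\frac{1}{1-\tau_n}\sum_{m=0}^D E(m)\,u_m,\qquad
u_m=\EE_{m,2\omega}\big[(1+\lambda_\beta/\nu_\star)^{-2}\big].
\end{equation}
With \eqref{eq:ends}, this explains the transition at $\omega=1/2$. For $\omega>1/2$ a
shell is learned once $\sigma_1^m\gg\nu_\star$. For $\omega<1/2$ it is learned only once
$\sigma_d^m\gg\nu_\star$.

\subsection{Weakly anisotropic regime}

Let $0\le\alpha<1$. Put $\lambda_{\rm eff}=\lambda+\sum_{m>\kappa}h_m>0$ and, for
$\kappa\in\NN$,
\[
Q_\xi(t)=\frac{b_\kappa e^{\alpha t}}{b_\kappa e^{\alpha t}+\xi}.
\]
When $\kappa\notin\NN$, terms containing $G_\kappa$ or $E(\kappa)$ are read as zero.
Inserting the density of $G_\kappa$ turns the expectations below into the integrals
displayed in RWL. The proofs are in Appendix~\ref{app:weak}.

\begin{lemma}[Kernel state equation]\label{lem:state}
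We have $d^\kappa\nu_\star\to\xi_\star$, the unique positive root of
\begin{equation}\label{eq:state}
\psi=\frac{\lambda_{\rm eff}}{\xi}+\frac{\EE\,Q_\xi(G_\kappa)}{\kappa!}.
\end{equation}
\end{lemma}

\subsubsection{Variance}

\begin{theorem}[Variance for $\alpha<1$]\label{thm:var}
We have
\[
\tau_n\to\tau:=\frac{\EE[Q_{\xi_\star}(G_\kappa)^2]}{\psi\,\kappa!}<1,\qquad
\sV_n\to\sigma_\varepsilon^2\frac{\tau}{1-\tau}.
\]
If $\kappa\notin\NN$, then $\tau=0$ and, with $\ell=\lceil\kappa\rceil$,
\begin{equation}\label{eq:rate}
\sV_n\asymp d^{-(\kappa-\lfloor\kappa\rfloor)}+
\begin{cases}
d^{-(\ell-\kappa)} & \text{if }0\le\alpha<\frac12,\\[2pt]
d^{-(\ell-\kappa)}L^{\ell} & \text{if }\alpha=\frac12,\\[2pt]
d^{-\frac{1-\alpha}{\alpha}(\ell-\kappa)}L^{\ell-1} & \text{if }\frac12<\alpha<1.
\end{cases}
\end{equation}
\end{theorem}

\begin{remark}
The power of $d$ in \eqref{eq:rate} is the one found by RWL. They state the rate as a pure
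power, although logarithms appear in their appendix. These cannot be omitted in general:
for $\alpha=3/4$ and $\kappa=3/2$ we get $\sV_n\asymp d^{-1/6}\log d$.
\end{remark}

\subsubsection{Bias}

\begin{theorem}[Bias for $\alpha<1$]\label{thm:bias}\leavevmode
\begin{itemize}
\item[(a)] If $\omega>\frac12$ and $\kappa_{\rm eff}=\kappa/(1-\alpha)\notin\NN$, then
\[
\sB_n=\frac1{1-\tau}\sum_{m>\kappa_{\rm eff}}E(m)+o(1).
\]
\item[(b)] If $0\le\omega<\frac12$, then
\[
\sB_n=\frac1{1-\tau}\Big(\eta\,E(\kappa)+\sum_{m>\kappa}E(m)\Big)+o(1),\qquad
\eta=\EE\Big[\big(1+b_\kappa\xi_\star^{-1}e^{\alpha G_\kappa/(1-2\omega)}\big)^{-2}\Big].
\]
\end{itemize}
\end{theorem}

\subsection{Strongly anisotropic regime}

Now let $\alpha>1$. The proofs are in Appendix~\ref{app:strong}.

\subsubsection{Variance}

\begin{proposition}[Variance for $\alpha>1$]\label{prop:strong}\leavevmode
\begin{itemize}
\item If $\lambda=0$, then $\nu_\star\asymp(L^{D-1}/n)^\alpha$ and
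$\sV_n=\sigma_\varepsilon^2(\alpha-1)+O(1/L)$.
\item If $\lambda>0$, then $\nu_\star\sim\lambda/n$ and
$\sV_n\asymp n^{-1+1/\alpha}L^{D-1}$.
\end{itemize}
\end{proposition}

\subsubsection{Bias}

\begin{theorem}[Bias for $\alpha>1$]\label{thm:strong}\leavevmode
\begin{itemize}
\item[(a)] Let $0\le\omega<\frac12$ and $\kappa'=\kappa/\alpha$. Then
\[
\sB_n=o(1)+\begin{cases}
\alpha\sum_{m\ge\kappa}E(m)&\text{if }\lambda=0,\\[3pt]
\ind_{\{\kappa'\in\NN\}}\,C_1\eta'E(\kappa')+\sum_{m>\kappa'}E(m)&\text{if }\lambda>0,
\end{cases}
\]
where $C_1>0$ is a constant and $\eta'=F(c_{\kappa'})$, with
\[
F(c)=\EE\Big[\big(1+c\,\zeta(\alpha)^{-\kappa'}\psi\lambda^{-1}
e^{\alpha G_{\kappa'}/(1-2\omega)}\big)^{-2}\Big].
\]
\item[(b)] Let $\omega>\frac12$, and let the target have degree $D$ in the sense that
$E(D)\gtrsim1$. Then $\sB_n$ has the exact order given in the table. The upper bounds hold
for arbitrary energies.
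\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cc}
&\lambda=0&\lambda>0\\\hline
\frac12<\omega<\alpha+\frac12&n^{-(2\omega-1)}L^{2\omega(D-1)}&n^{-(2\omega-1)/\alpha}L^{D-1}\\
\omega=\alpha+\frac12&n^{-2\alpha}L^{2\alpha(D-1)+D}&n^{-2}L^{D}\\
\omega>\alpha+\frac12&n^{-2\alpha}L^{2\alpha(D-1)}&n^{-2}
\end{array}
\]
\end{itemize}
\end{theorem}

\begin{remark}
The unspecified constants $C$ and $C_2$ in Proposition 4 and Theorem 3 of RWL are therefore
equal to $1$. The top right entry corrects their $\Theta(d^{-\kappa(2\omega-1)/\alpha})$ by
the factor $L^{D-1}$. Their derivation for $\alpha>1$ takes $\lambda_\beta/a_\beta$ to be a
single constant. We do not assume this.
\end{remark}

\section{Case study: single-index models}

RWL treat single-index targets under a conjecture, the Hermite ansatz.
Proposition~\ref{prop:spec} compares the operators as well as their eigenvalues, and this
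makes the conjecture unnecessary for $\alpha<1$. In this section we drop
Assumption~\ref{ass:target}.

\begin{corollary}\label{cor:sim}
Let $\alpha<1$ and $f_\star(x)=\sum_{m\le D}g_m\He_m(v^\top x)/\sqrt{m!}$, where
$\sum_m g_m^2=1$ and the numbers $p_j=\sigma_jv_j^2$ sum to one. If $J_1,J_2,\dots$ are
independent with law $p$, then
\[
\sB_n=\frac1{1-\tau}\sum_{m=0}^D g_m^2\,
\EE\Big[\big(1+c_m\sigma_{J_1}\cdots\sigma_{J_m}/\nu_\star\big)^{-2}\Big]+o(1).
\]
\end{corollary}

The proof is in Appendix~\ref{app:sim}. If $p_1=1$ and $\kappa_{\rm eff}\notin\NN$, the sum
tends to $\sum_{m>\kappa_{\rm eff}}g_m^2$. If $p_d=1$ and $\kappa\in\NN$, it tends to
$g_\kappa^2(1+b_\kappa/\xi_\star)^{-2}+\sum_{m>\kappa}g_m^2$. These are the formulas of RWL
for localized targets.

\section{Conclusion}

The plateaus of the bias are decided by comparing $\nu_\star$ with the two ends
$\sigma_1^m$ and $\sigma_d^m$ of each shell. When $\nu_\star$ meets the lower end, the Gamma
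law gives the transition profile. The logarithms in the rates are harmonic sums over
indices. For $\alpha>1$ the parameter $\delta$ does not vanish, and our argument leaves the
single-index formulas of RWL in that regime conditional on their conjecture.

\begin{thebibliography}{99}
\bibitem[Cheng and Montanari(2024)]{CM24}
C.~Cheng and A.~Montanari. Dimension free ridge regression.
\emph{Annals of Statistics}, 2024. arXiv:2210.08571.

\bibitem[Cui et~al.(2021)]{CLKZ21}
H.~Cui, B.~Loureiro, F.~Krzakala and L.~Zdeborov\'a. Generalization error rates in kernel
regression: the crossover from the noiseless to noisy regime. \emph{NeurIPS}, 2021.

\bibitem[Karkada et~al.(2025)]{KTLS25}
D.~Karkada, J.~Turnbull, Y.~Liu and J.~B.~Simon. Predicting kernel regression learning
curves from only raw data statistics. arXiv:2510.14878, 2025.

\bibitem[Liang et~al.(2020)]{LRZ20}
T.~Liang, A.~Rakhlin and X.~Zhai. On the multiple descent of minimum-norm interpolants and
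restricted lower isometry of kernels. \emph{COLT}, 2020.

\bibitem[Mallinar et~al.(2022)]{MSAPBN22}
N.~Mallinar, J.~B.~Simon, A.~Abedsoltan, P.~Pandit, M.~Belkin and P.~Nakkiran. Benign,
tempered, or catastrophic: a taxonomy of overfitting. \emph{NeurIPS}, 2022.

\bibitem[Misiakiewicz(2022)]{M22}
T.~Misiakiewicz. Spectrum of inner-product kernel matrices in the polynomial regime and
multiple descent phenomenon in kernel ridge regression. arXiv:2204.10425, 2022.

\bibitem[Misiakiewicz and Saeed(2024)]{MS24}
T.~Misiakiewicz and B.~Saeed. A non-asymptotic theory of kernel ridge regression:
deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.

\bibitem[Paquette et~al.(2026)]{PXZ26}
E.~Paquette, K.~L.~Xiao and Y.~Zhu. Power-law spectrum of the random feature model.
arXiv:2603.14578, 2026.

\bibitem[Rizzi et~al.(2026)Rizzi, Wortsman Zurich and Loureiro]{RWL}
L.~Rizzi, A.~Wortsman Zurich and B.~Loureiro. Learning between the peaks: sharp asymptotics
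for kernel ridge regression under power-law anisotropy. arXiv:2608.28564, 2026.

\bibitem[Tenenbaum(2015)]{T15}
G.~Tenenbaum. \emph{Introduction to Analytic and Probabilistic Number Theory}, 3rd edition.
American Mathematical Society, 2015.

\bibitem[Wortsman and Loureiro(2025)]{WL25}
A.~Wortsman and B.~Loureiro. Kernel ridge regression under power-law data: spectrum and
generalization. arXiv:2510.04780, 2025.
\end{thebibliography}

\appendix

\section{Properties of the kernel operator}\label{app:op}

\begin{proof}[Proof of Proposition~\ref{prop:spec}]
Let $\Delta=\sum_j\partial_j^2$ be the Laplacian in $z$, which is nilpotent on
$\mathcal P$. The Hermite generating function $e^{tz-t^2/2}$ gives
$z^\beta/\sqrt{\beta!}=e^{\Delta/2}H_\beta$. By the multinomial theorem,
$k(x,x')=\sum_\beta a_\beta z^\beta z'^{\beta}/\beta!$. Therefore
\begin{equation}\label{eq:factor}
T=e^{\Delta/2}A\,(e^{\Delta/2})^*=A^{1/2}e^Ne^{N^*}A^{1/2},\qquad
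N=\tfrac12A^{-1/2}\Delta A^{1/2}.
\end{equation}
If $\beta_j\ge2$ and $\beta'$ is $\beta$ with $\beta_j$ lowered by two, then
$\partial_j^2H_\beta=\sqrt{\beta_j(\beta_j-1)}\,H_{\beta'}$ and
$a_\beta/a_{\beta'}=\sigma_j^2c_{|\beta|}/c_{|\beta|-2}$. If $\beta_j<2$, then
$\partial_j^2H_\beta=0$. So $N=W\sum_j\sigma_j\partial_j^2$, where $W$ multiplies the
Hermite polynomials of degree $m\le D-2$ by $\frac12\sqrt{c_{m+2}/c_m}$. For
$f=\sum_\beta f_\beta H_\beta$, Cauchy--Schwarz gives
\[
\Big\|\sum_j\sigma_j\partial_j^2f\Big\|^2\le\Tr\Sigma^2\sum_j\|\partial_j^2f\|^2
=\Tr\Sigma^2\sum_\beta f_\beta^2\sum_j\beta_j(\beta_j-1)\le D^2\Tr\Sigma^2\,\|f\|^2 .
\]
Hence $\|N\|\le\delta/2$ with $C_h=2D\|W\|$. It follows that
$\|e^{\pm N}\|\le e^{\delta/2}$, so
$e^{-\delta}I\preceq e^Ne^{N^*}\preceq e^\delta I$. With \eqref{eq:factor}, this is the
operator inequality.

The operators $A$ and $N$, and hence $T$, are block diagonal with respect to the classes of
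$\beta$ modulo $2$. In each block, match the eigenvalues of $T$ with the $a_\beta$ in
decreasing order, putting lower degrees first in case of ties. The min--max principle gives
\eqref{eq:label}. A squarefree $\beta$ of degree $D$ is alone in its class. There $N=0$, so
$\lambda_\beta=a_\beta$.
\end{proof}

\section{Sums over a shell}\label{app:sums}

Each $\beta$ of degree $m$ comes from between $1$ and $m!$ tuples in $[d]^m$, and from
exactly $m!$ if it is squarefree.

\begin{proof}[Proof of Lemma~\ref{lem:random}]
The case $m=0$ is trivial. For (a), we have $1\le Z_m(s)\le\zeta(s)^m$. So
$\PP_{m,s}(\pi_\beta>R)$ is bounded, uniformly in $d$, by the tail
$\sum_{i_1\cdots i_m>R}(i_1\cdots i_m)^{-s}$ of a convergent series.

For (b), let $I_1,\dots,I_m$ be independent with $\PP(I_l=j)=j^{-s}/r_s$. For $t\ge0$,
\[
\PP\big(\log(d/I_l)\ge t\big)=r_s(de^{-t})/r_s(d)\to e^{-(1-s)t}.
\]
Thus $\log(d^m/(I_1\cdots I_m))\Rightarrow G_m/(1-s)$. Two of the $I_l$ coincide with
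probability at most $m^2/r_s\to0$. So, for any uniformly bounded functions $\Phi$ on the
shell,
\[
\frac{m!}{r_s^m}\sum_{|\beta|=m}\pi_\beta^{-s}\,\Phi(\beta)
=\EE\,\Phi(\{I_1,\dots,I_m\})+o(1).
\]
Taking $\Phi=1$ gives the asymptotics of $Z_m(s)$. Taking indicators gives the other two
claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
The two sums agree up to a factor $m!$. Fix $i_1,\dots,i_{m-1}$ and let
$Y=X/(i_1\cdots i_{m-1})$. For every $Y>0$,
\[
\sum_{i\ge1}w_{s,t}(Y/i)=\sum_{i\le Y}(Y/i)^s+\sum_{i>Y}(Y/i)^t\lesssim Y.
\]
Summing $Y$ over the fixed indices gives $Xr_1^{m-1}\asymp XL^{m-1}$.

For the lower bound, take $\epsilon>0$ with $m\epsilon<\min(x/m,1-x/m)$, and keep only
$i_1,\dots,i_{m-1}$ in $[d^{x/m-\epsilon},d^{x/m+\epsilon}]$. Then $1\le Y\le d$ for large
$d$, so the terms $i\le Y$ are all present and contribute $\gtrsim Y$. The sum of $1/i$ over
this interval is asymptotic to $2\epsilon L$.
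\end{proof}

\section{Weakly anisotropic regime}\label{app:weak}

\subsection{Kernel state equation}

\begin{proof}[Proof of Lemma~\ref{lem:state}]
Let $\nu$ be any sequence with $d^\kappa\nu\to\xi\in(0,\infty)$. By \eqref{eq:law}, under
$\PP_{m,s}$ with $s<1$,
\begin{equation}\label{eq:q}
q_\beta\Rightarrow1\ \ (m<\kappa),\qquad
q_\beta\Rightarrow Q_\xi\big(G_\kappa/(1-s)\big)\ \ (m=\kappa),\qquad
q_\beta\Rightarrow0\ \ (m>\kappa).
\end{equation}
Moments converge too, as $0\le q_\beta\le1$. Let $p\in\{1,2\}$. For $m\le\kappa$ we use
$s=0$ and $Z_m(0)\sim d^m/m!$:
\begin{equation}\label{eq:low}
d^{-\kappa}\sum_{|\beta|=m}q_\beta^p\sim\frac{d^{m-\kappa}}{m!}\,\EE_{m,0}[q_\beta^p]
\to\ind_{\{m=\kappa\}}\frac{\EE[Q_\xi(G_\kappa)^p]}{\kappa!}.
\end{equation}
For $m>\kappa$ we use $s=\alpha$. We have $q_\beta=\lambda_\beta(1-q_\beta)/\nu$ and,
uniformly on the shell,
$\lambda_\beta\sim c_mr_\alpha^{-m}\pi_\beta^{-\alpha}\sim h_m\PP_{m,\alpha}(\beta)$. So
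\begin{equation}\label{eq:high}
d^{-\kappa}\sum_{|\beta|=m}q_\beta^p\sim
\frac{h_m}{\xi}\,\EE_{m,\alpha}\big[q_\beta^{p-1}(1-q_\beta)\big]
\to\ind_{\{p=1\}}\frac{h_m}{\xi}.
\end{equation}
Take $p=1$ and $\nu=\xi d^{-\kappa}$. The right side of \eqref{eq:fixed}, divided by
$d^\kappa$, tends to the right side of \eqref{eq:state}. The latter decreases continuously
and strictly from $\infty$ to $0$, so $\xi_\star$ exists and is unique. For small
$\epsilon>0$ and large $d$, the right side of \eqref{eq:fixed} is therefore above $n$ at
$\xi=\xi_\star-\epsilon$ and below $n$ at $\xi=\xi_\star+\epsilon$. By monotonicity,
$d^\kappa\nu_\star\to\xi_\star$.
\end{proof}

\subsection{Variance}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Taking $p=2$ and $\nu=\nu_\star$ in \eqref{eq:low} and \eqref{eq:high} gives
$\tau_n\to\tau$. Since $Q_\xi^2\le Q_\xi$, equation \eqref{eq:state} gives
$\tau\le1-\lambda_{\rm eff}/(\psi\xi_\star)<1$. This proves the limit.

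Now let $\kappa\notin\NN$, so that $\sV_n\asymp d^{-\kappa}\sum_mS_m$ with
$S_m=\sum_{|\beta|=m}q_\beta^2$. For $m<\kappa$ we have $S_m\asymp d^m$ by \eqref{eq:q} and
\eqref{eq:low}. This gives the first term of \eqref{eq:rate}. For $m\ge\ell$ we use
$q_\beta\asymp\min(1,d^\kappa\sigma^\beta)$.

If $\alpha\le\frac12$, then $S_m\asymp d^{2\kappa}(\Tr\Sigma^2)^m$. The upper bound is
immediate. For the lower bound, keep the $\beta$ whose indices all exceed $d^{1-\epsilon}$.
They satisfy $d^\kappa\sigma^\beta\lesssim d^{\kappa-m+m\alpha\epsilon}\to0$ for small
$\epsilon$, and these indices carry a share $\gtrsim1$ of $\Tr\Sigma^2$ because
$2\alpha\le1$. Finally, $\Tr\Sigma^2=r_{2\alpha}/r_\alpha^2$ has order $1/d$ for
$\alpha<\frac12$ and $L/d$ for $\alpha=\frac12$. So $m=\ell$ dominates and gives the second
term.

If $\alpha>\frac12$, then $q_\beta^2\asymp w_{0,2\alpha}(d^{x_m}/\pi_\beta)$ with
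$x_m=\kappa-\frac{1-\alpha}{\alpha}(m-\kappa)<m$. By Lemma~\ref{lem:count},
$\sum_{m\ge\ell}S_m\lesssim d^{x_\ell}L^{\ell-1}$, and this order is attained if $x_\ell>0$.
If $x_\ell\le0$, then $\ell-1<\kappa\le(1-\alpha)\ell<\ell/2$, so $\ell=1$. The bound is then
$O(1)$ and is absorbed by $S_0\asymp1$. In both cases \eqref{eq:rate} follows.
\end{proof}

\subsection{Bias}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
By \eqref{eq:bias} and $\tau_n\to\tau<1$, it suffices to find the limits of the $u_m$. If
$2\omega>1$, then \eqref{eq:ends} gives
$\lambda_\beta/\nu_\star=\Theta_{\PP}(d^{\kappa-m(1-\alpha)})$. So $u_m\to0$ for
$m<\kappa_{\rm eff}$ and $u_m\to1$ for $m>\kappa_{\rm eff}$. If $2\omega<1$, then
\eqref{eq:q} with $s=2\omega$ shows that $u_m=\EE_{m,2\omega}[(1-q_\beta)^2]$ tends to $0$,
$\eta$ or $1$ according as $m<\kappa$, $m=\kappa$ or $m>\kappa$.
\end{proof}

\section{Strongly anisotropic regime}\label{app:strong}

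Here $\lambda_\beta\asymp\pi_\beta^{-\alpha}$. With $X=\nu^{-1/\alpha}$ and
$w=w_{0,\alpha}$, we have $q_\beta\asymp w(X/\pi_\beta)$. For $p\in\{1,2\}$,
Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:df}
\sum_\beta q_\beta^p\lesssim1+XL^{D-1},\qquad\text{and}\qquad
\sum_\beta q_\beta^p\asymp XL^{D-1}\ \text{ if }X=d^{x+o(1)},\ 0<x<D.
\end{equation}

\subsection{Kernel state equation and variance}

\begin{proof}[Proof of Proposition~\ref{prop:strong}]
If $\lambda>0$, then \eqref{eq:fixed} gives $\nu_\star\ge\lambda/n$. So
$\sum q_\beta\lesssim n^{1/\alpha}L^{D-1}=o(n)$, and $\nu_\star\sim\lambda/n$. Now
\eqref{eq:df} with $p=2$ gives the variance.

Let $\lambda=0$. At $X=cn/L^{D-1}$, the sum $\sum q_\beta$ is of order $cn$ for large $d$,
with constants independent of $c>0$. Taking $c$ small and then large shows, by monotonicity,
that the root satisfies $X\asymp n/L^{D-1}$. From now on $\nu=\nu_\star$. Since
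$\sum q_\beta=n$, it remains to prove
\begin{equation}\label{eq:cancel}
\sum_\beta\big(\alpha q_\beta^2-(\alpha-1)q_\beta\big)=O(XL^{D-2}),
\end{equation}
which says that $\tau_n=1-1/\alpha+O(1/L)$.

The summand is a derivative. Indeed, $\varphi(u)=1/(1+u^\alpha)$ satisfies
\[
g:=\alpha\varphi^2-(\alpha-1)\varphi=(u\varphi)',\qquad |g|\le\alpha\varphi .
\]
For squarefree $\beta$ of degree $D$ we have $\lambda_\beta=a_\beta$. So the summand equals
$g(\pi_\beta/X')$, where $X'=(c_D\sigma_1^D)^{1/\alpha}X\asymp X$. For every $\beta$, both the
summand and $g(\pi_\beta/X')$ are $O(w(X/\pi_\beta))$. By Lemma~\ref{lem:count}, the shells
$m<D$ contribute $O(XL^{D-2})$. So do the $D$-tuples with a repeated index: deleting one copy
is an at most $D^2$-to-one map into $[d]^{D-1}$, and it does not increase the product. Up to
$O(XL^{D-2})$, the left side of \eqref{eq:cancel} is therefore
$\frac1{D!}\sum_{i\in[d]^D}g(i_1\cdots i_D/X')$.

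Fix $i_1,\dots,i_{D-1}$ and let $Y=X'/(i_1\cdots i_{D-1})$. The function $g$ has bounded
variation, so
\[
\sum_{i\le d}g(i/Y)=Y\int_0^{d/Y}g(u)\,du+O(1)=d\,\varphi(d/Y)+O(1).
\]
For $Y\le1$ the sum is also $O(Y^\alpha)$, because $|g|\le\alpha\varphi$. Hence it is
$O(w(Y)+d\,w(Y/d))$ for all $Y>0$. Sum over the fixed indices, and apply
Lemma~\ref{lem:count} with $m=D-1$ at $X'$ and at $X'/d$. This gives \eqref{eq:cancel}.
\end{proof}

\subsection{Bias}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
In \eqref{eq:bias}, the factor $1/(1-\tau_n)$ tends to $\alpha$ if $\lambda=0$ and to $1$ if
$\lambda>0$. In these two cases, $X=\nu_\star^{-1/\alpha}$ has order $d^\kappa/L^{D-1}$ and
$d^{\kappa'}$ respectively.

(a) By \eqref{eq:ends}, $\lambda_\beta/\nu_\star=\Theta_{\PP}((X/d^m)^\alpha)$ under
$\PP_{m,2\omega}$. So $u_m\to0$ if $X/d^m\to\infty$, and $u_m\to1$ if $X/d^m\to0$. As $D\ge2$,
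this settles every shell except $m=\kappa'$ when $\lambda>0$. For that shell, \eqref{eq:a}
and Lemma~\ref{lem:random} give
\[
\sigma^\beta/\nu_\star\Rightarrow\zeta(\alpha)^{-m}\psi\lambda^{-1}e^{\alpha G_m/(1-2\omega)}.
\]
By \eqref{eq:label}, this already yields $u_m\asymp\eta'$. We show that
$\lambda_\beta/\sigma^\beta$ tends in probability to a constant $\rho>0$, so that
$u_m\to F(\rho)$ and $C_1=F(\rho)/F(c_m)$.

By Lemma~\ref{lem:random}, we may assume that $\beta$ is squarefree with all indices above
$\sqrt d$. Its class is $\{\beta+2\gamma:|\gamma|\le(D-m)/2\}$. Set $\sigma_j=0$ for $j>d$ and
allow $\gamma$ to have any indices in $\NN$. This only adds zero eigenvalues, and it puts all
these blocks on one space $\ell^2$ indexed by $\gamma$. On this space
$A/\sigma^\beta=\operatorname{diag}(c_{m+2|\gamma|}\sigma^{2\gamma})$ and
$N=\sum_j\sigma_jW\partial_j^2$. Each $W\partial_j^2$ is uniformly bounded and depends on
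$\beta$ only through $\beta_j$. The sequence $\sigma$ converges in $\ell^1$, and
$\sum_j\beta_j\sigma_j\to0$. So both operators converge in norm to limits independent of
$\beta$. By \eqref{eq:factor} and min--max, each ordered eigenvalue of the block of
$T/\sigma^\beta$ converges. The position of $\lambda_\beta$ in this order is
$1+\#\{\gamma:c_{m+2|\gamma|}\sigma^{2\gamma}>c_m\}$. It is eventually constant, since only a
fixed finite set of $\gamma$ can qualify and each $\sigma^{2\gamma}$ is eventually monotone in
$d$. Thus $\rho$ exists, and it is positive by \eqref{eq:label}.

(b) Put $s=2\omega-2\alpha$. Since $Z_m(2\omega)\asymp1$,
\[
u_m\asymp\sum_{|\beta|=m}\pi_\beta^{-2\omega}\min\big(1,(\pi_\beta/X)^{2\alpha}\big)
=X^{-2\omega}\sum_{|\beta|=m}w_{s,2\omega}(X/\pi_\beta).
\]
If $s<1$, Lemma~\ref{lem:count} gives $u_m\lesssim X^{1-2\omega}L^{m-1}$ for $m\ge1$, and this
order is attained at $m=D$. Also $u_0\asymp X^{-2\alpha}\le X^{1-2\omega}$. If $s\ge1$, then
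$u_m\asymp X^{-2\alpha}r_s^m$. Here the upper bound uses the second entry of the minimum. The
lower bound keeps the indices up to $d^\epsilon$, where $d^{\epsilon D}\le X$, and uses
$r_s(d^\epsilon)\asymp r_s(d)$. So $\sB_n$ has order $X^{1-2\omega}L^{D-1}$, $X^{-2\alpha}L^D$
or $X^{-2\alpha}$ according as $s<1$, $s=1$ or $s>1$. Substituting the two values of $X$ gives
the table.
\end{proof}

\section{Single-index models}\label{app:sim}

\begin{proof}[Proof of Corollary~\ref{cor:sim}]
Let $R_T=\nu_\star(T+\nu_\star)^{-1}$ and $R_A=\nu_\star(A+\nu_\star)^{-1}$, both of norm at
most one. Inversion reverses the order of positive operators, so
Proposition~\ref{prop:spec} gives $e^{-\delta}R_A\preceq R_T\preceq e^\delta R_A$. Hence
$\|R_T-R_A\|\le e^\delta-1\to0$, and
\[
(1-\tau_n)\sB_n=\|R_Tf_\star\|^2=\|R_Af_\star\|^2+o(1)
=\sum_\beta\frac{\langle f_\star,H_\beta\rangle^2}{(1+a_\beta/\nu_\star)^2}+o(1).
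\]
Let $y=\Sigma^{1/2}v$, a unit vector. Comparing coefficients in
$e^{t\langle y,z\rangle-t^2/2}=\prod_je^{ty_jz_j-t^2y_j^2/2}$ gives
$\langle f_\star,H_\beta\rangle^2=g_m^2\frac{m!}{\beta!}p^\beta$ for $|\beta|=m$. The factor
$\frac{m!}{\beta!}p^\beta$ is the probability that the multiset $\{J_1,\dots,J_m\}$ equals
$\beta$.
\end{proof}

\end{document}
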